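\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\def\bR{\mathbf{R}}
\def\bE{\mathbf{E}}
\def\bZ{\mathbf{Z}}
\def\cK{\mathcal{K}}
\def\cU{\mathcal{U}}
\def\cS{\mathcal{S}}
\def\one{\mathbf{1}}
\def\Prob{\mathrm{Prob}}
\def\lin{\mathrm{lin}}
\def\sdp{\mathrm{sdp}}
\def\qed{\ \hfill$\square$\par\smallskip}

\title{Constant Depth Decision Rules at reduced cost:\\ optimal tradeoffs between size and conservatism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guigues, Juditsky and Nemirovski showed that the feasible decision rules of depth $\mu$ in an $N$-stage linear problem are described by a linear system of size $O(1)(m+n)N^2d^\mu$. Here $m$, $n$ and $d$ bound the numbers of constraints, decisions and scenarios per stage. We embed their system in a family of smaller ones. Each produces feasible rules of depth $\mu$, and does at least as well as every rule of that depth which tolerates a $\theta$ times larger uncertainty. For right-hand sides which are additive over the stages, the factor $d^\mu$ becomes $\mu d^{\lceil\mu/\theta\rceil}$ with linear constraints and $(\theta+d)^{O(1+\mu d/(\theta(\theta+d)))}$ with semidefinite constraints. For $\theta=\sqrt{(d-1)\mu}$ it is at most $(d\mu)^2$. These tradeoffs do not depend on $N$, $m$ or $n$, and hold for both discrete and polytopic uncertainty.

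We also prove that they are optimal among schemes which certify each constraint by a cone chosen independently of the data. A linear scheme needs at least $d^{\mu/\theta}$ inequalities per constraint, and no scheme, linear or not, improves the semidefinite exponent by more than absolute constants.
\end{abstract}

\section{Introduction}
A policy in a multistage problem under uncertainty is a function of the observed history, and the number of histories grows exponentially with the horizon. A standard remedy is to optimize over a parametric family of decision rules. Affine rules \cite{BGGN,BEN} are the best known family. Lifted \cite{GWK}, polynomial \cite{BK,BIP} and copositive \cite{XH} constructions give more flexibility for more computation.

Guigues, Juditsky and Nemirovski \cite{GJN} proposed \emph{Constant Depth Decision Rules} (CDDRs), in which a decision is a sum of functions of $\mu$ consecutive disturbances. Their main result is an exact linear description of the feasible CDDRs with $O(1)(m+n)N^2d^\mu$ variables and constraints. They name the exponential growth in $\mu$ as the main weakness of the method, and their experiments stop at $\mu=4$.

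Our subject is the extent to which the factor $d^\mu$ can be reduced. As is customary in Robust Optimization \cite{BEN}, we call a safe approximation \emph{$\theta$-tight} if it matches everything that is achievable when the uncertainty is inflated by the factor $\theta$. The results are as follows; the explicit sizes quoted are for right-hand sides which are additive over the stages and for uniform reference distributions.
\begin{itemize}
\item We construct $\theta$-tight systems of size $O(1)(m+n)N^2S$, where
\[
S=\mu d^{\lceil\mu/\theta\rceil}\ \ \text{(linear)},\qquad
S=(\theta+d)^{4\lceil6\alpha\mu\rceil}\ \ \text{(semidefinite)},\qquad
\alpha=\frac{d}{\theta(\theta+d)}.
\]
Every fixed $\theta>1$ thus saves a factor exponential in $\mu$, and $\theta=\sqrt{(d-1)\mu}$ gives polynomial size. The general statement, Theorem \ref{th:main}, allows right-hand sides with any memory $q\le\mu$. Its case $q=\mu$, $\theta=1$ is the result of \cite{GJN}.
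\item We obtain the same bounds for poly-affine rules under polytopic uncertainty.
\item For data-independent schemes we prove the lower bounds $d^{\mu/\theta}$ in the linear case and $(\theta+d)^{\alpha\mu/200-2}$ in general. So the linear construction is optimal within the factor $\mu d$, and the semidefinite one is optimal up to constants in the exponent. For $d=2$ and $\theta=\sqrt\mu$, a semidefinite certificate of order $\mu+1$ does what no linear certificate with fewer than $2^{\sqrt\mu}$ inequalities can do.
\end{itemize}

The earlier a priori guarantees for decision rules known to us concern problems with special structure. Factors of the order of the square root of the uncertainty dimension are known for covering problems, with two stages \cite{BG} and with many \cite{TWS}. Square-root factors are also known for the static question of polytope containment \cite{KT,ERRS}, where no nonanticipative policy is needed. We impose no sign conditions on the data, and our factors involve the depth rather than the horizon. We know of no earlier size bounds of the above kind for CDDRs.

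Several tools are borrowed. The decomposition in Step 1 of Section \ref{sec:proc} is that of \cite{GJN}, and our linear cones are of Sherali--Adams type \cite{SA}. Averaging against a squared polynomial is the kernel method of Fang and Fawzi \cite{FF}. Slot and Laurent \cite{SL} developed it on discrete cubes, using extreme roots of Krawtchouk polynomials, to bound the additive error in minimizing a polynomial of fixed degree; see \cite{KMR} for kernels in sparse problems. We apply such a kernel to a policy, whose degree may be $\mu$, and repeat its randomness periodically in time. The repetition is what removes the horizon from $\theta$. The linear lower bound uses the factorization argument of Yannakakis \cite{Y} and Wyner's common information \cite{W}, which Braun and Pokutta \cite{BP} applied to extended formulations. What we add there is the use of nonanticipativity and the sharp inequality of Proposition \ref{pr:info}.

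Section \ref{sec:disc} treats discrete uncertainty and Section \ref{sec:poly} polytopic uncertainty. Section \ref{sec:low} contains the lower bounds and a discussion of their scope.

\section{Reduced systems under discrete uncertainty}\label{sec:disc}
\subsection{The problem}
At stage $t=1,\dots,N$ we observe a disturbance $\xi_t$ and choose $x_t=x_t(\xi^t)\in\bR^{n_t}$, where $\xi^t=(\xi_1,\dots,\xi_t)$ and $n_t\le n$. The collection $x=(x_1,\dots,x_N)$ is a \emph{policy}. For a set $U$ of stages we write $\xi_U=(\xi_t)_{t\in U}$. The standing assumptions are:
\begin{enumerate}
\item[{\bf A.1.}] $\xi_t\in D_t=\{1,\dots,d_t\}$, where $d_t\le d$ and $d\ge2$. Each $D_t$ carries a reference distribution $P_t$ with all probabilities at least $1/\omega$, where $\omega\ge2$. We put $D^N=\prod_tD_t$ and $P=\prod_tP_t$.
\item[{\bf A.2.}] A policy is feasible when its \emph{slacks}
\begin{equation}\label{eq:slack}
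\sigma_t(\xi^t)=b_t(\xi^t)-\sum_{\tau=1}^tA^{t\tau}x_\tau(\xi^\tau)\in\bR^{m_t},\qquad m_t\le m,
\end{equation}
are nonnegative on $D^N$ for all $t$.
\end{enumerate}
For uniform $P_t$ one can take $\omega=d$. This choice is always available in a worst-case problem.

\paragraph{Preliminaries: memory.} The \emph{window} ending at $s$ is $W_s=\{t\ge1:s-\mu<t\le s\}$. Following \cite{GJN}, a function of $\xi^t$ is \emph{additive with memory $\mu$} if it has the form $\sum_{s\le t}g_s(\xi_{W_s})$. A \emph{CDDR of depth $\mu$} is a policy in which every $x_t$ has this form.
\begin{enumerate}
\item[{\bf A.3.}] Every $b_t$ is additive with memory $q$, where $1\le q\le\mu$.
\end{enumerate}
The setting of \cite{GJN} is $q=\mu$, in which the data alone may have size of order $mN^2d^\mu$. Right-hand sides that are affine in the disturbances have $q=1$. This includes the hydro-thermal model of \cite{GJN}, whatever the order of its autoregression.

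\paragraph{Preliminaries: uncertainty level.} Let $E_t$ be the operator which averages a function over $\xi_t\sim P_t$. For real $\vartheta$ put
\[
T_t^\vartheta=E_t+\vartheta(I-E_t),\qquad T^\vartheta=\prod_{t=1}^NT_t^\vartheta .
\]
These operators commute, $T^\vartheta T^{\vartheta'}=T^{\vartheta\vartheta'}$, and $T^1=I$. A policy is \emph{feasible at level $\theta$} if it is feasible when each $b_t$ is replaced by $T^\theta b_t$. For $q=1$ this means that the deviations of $b_t$ from its mean are multiplied by $\theta$.

We say that a system of constraints \emph{accepts} a policy if the policy is encoded by one of its solutions.

\begin{definition}\label{def:tight}
A system is {\rm $\theta$-tight}, $\theta\ge1$, if for every CDDR $x$ of depth $\mu$ which is feasible at level $\theta$ it accepts a policy $\tilde x$ such that, for all convex functions $F$ of the control trajectory,
\begin{equation}\label{eq:cost}
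\bE_PF(\tilde x)\le\bE_PF(x),\qquad \max_{D^N}F(\tilde x)\le\max_{D^N}F(x).
\end{equation}
\end{definition}
Fix an expected or worst-case convex cost, and let $\mathrm{Opt}_\mu(\theta)$ be its optimal value over the CDDRs of depth $\mu$ feasible at level $\theta$. If a $\theta$-tight system accepts only feasible CDDRs of depth $\mu$, then its optimal value lies between $\mathrm{Opt}_\mu(1)$ and $\mathrm{Opt}_\mu(\theta)$.

\subsection{Processing the problem}\label{sec:proc}
Let $L=\lceil\mu/q\rceil$ and fix an \emph{order} $r\in\{1,\dots,L\}$. Write a stage as $t=c+q\ell$ with $1\le c\le q$. We call $c(t)=c$ its \emph{class} and $\ell(t)=\ell\bmod L\in\bZ_L$ its \emph{position}. Since $\mu\le qL$, distinct stages of one window have distinct pairs $(c(t),\ell(t))$. We use two kinds of cones $\cK_s$ of nonnegative functions of $\xi_{W_s}$.

\paragraph{Linear cones.} An \emph{arc} is a set of $r$ cyclically consecutive elements of $\bZ_L$. For a $q$-tuple $C=(C_1,\dots,C_q)$ of arcs let $U_s(C)=\{t\in W_s:\ell(t)\in C_{c(t)}\}$. The cone $\cK_s^\lin$ consists of the sums, over $C$, of nonnegative functions of $\xi_{U_s(C)}$. There are at most $L^q$ tuples, and $|U_s(C)|\le rq$. We set
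\[
S_\lin=(Ld^r)^q,\qquad\theta_\lin=L/r .
\]

\paragraph{Semidefinite cones.} A \emph{monomial} with support $U$ is a product $\prod_{t\in U}\one[\xi_t=a_t]$ with $2\le a_t\le d_t$. The monomials with support contained in $U$ form a basis of the functions of $\xi_U$. Let $\Phi_s$ be the vector of all monomials whose support lies in $W_s$ and has at most $r$ stages in each class, and let $H_s$ be their span. Then
\[
\cK_s^\sdp=\{\Phi_s^TY\Phi_s:Y\succeq0\}
\]
is the cone of sums of squares of elements of $H_s$. The length of $\Phi_s$ is at most
\[
M=\Big[\sum_{j=0}^r\binom Lj(d-1)^j\Big]^q .
\]
Let $J_r=J_r(\omega,L)$ be the symmetric tridiagonal matrix indexed by $0,\dots,r$ with
\begin{equation}\label{eq:J}
[J_r]_{jj}=(\omega-2)j,\qquad [J_r]_{j-1,j}=\sqrt{(\omega-1)j(L-j+1)} .
\end{equation}
We set
\[
S_\sdp=M^2,\qquad\theta_\sdp=(\omega-1)L/\lambda_{\max}(J_r).
\]

\paragraph{The system.} Let $(\cK_s,S,\theta)$ stand for either choice. The space $V_s=\cK_s-\cK_s$ is spanned by the monomials with supports in a family $\cU_s$ which is closed under taking subsets. In the linear case $\cU_s$ consists of the subsets of the sets $U_s(C)$. In the semidefinite case it consists of the subsets of $W_s$ with at most $2r$ stages in each class, because a product of two monomials is a monomial or zero. In both cases $\dim V_s\le S$. The system $\cS$ requires, entry by entry, that
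\begin{equation}\label{eq:sys}
[x_t]_i\in V_1+\dots+V_t,\qquad[\sigma_t]_i\in\cK_1+\dots+\cK_t\qquad(1\le t\le N).
\end{equation}
Its variables are the monomial coefficients of the $x_t$, together with the nonnegative values or the matrices $Y\succeq0$ which specify the elements of the cones. Its equations match the monomial coefficients on the two sides of \eqref{eq:slack}.

\begin{theorem}\label{th:main}
Under {\bf A.1--3}, the following holds for each of the two choices.
\begin{enumerate}
\item[(i)] $\cS$ has $O(1)(m+n)N^2S$ scalar variables and linear constraints. In the semidefinite case it also has at most $mN^2$ matrix inequalities of order at most $M$.
\item[(ii)] Every accepted policy is a feasible CDDR of depth $\mu$, and every feasible CDDR of depth $q$ is accepted.
\item[(iii)] $\cS$ is $\theta$-tight.
\end{enumerate}
\end{theorem}
For $q=\mu$ we have $L=r=1$, $S_\lin=d^\mu$ and $\theta_\lin=1$, and (i)--(ii) are the exact reformulation of \cite{GJN}.

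\medskip\noindent{\bf Proof.}
{\bf 1. Localizing a nonnegative function.} Let $g=\sum_{s\le t}g_s(\xi_{W_s})$ be scalar and nonnegative. Put $f_{t+1}=0$ and $f_s=\min_{\xi_s}[g_s+f_{s+1}]$ for $s=t,\dots,1$. By induction, $f_s$ depends only on the stages in $W_s\setminus\{s\}$, and $f_1=\min g\ge0$. The identity
\[
g=f_1+\sum_{s=1}^t\,[g_s+f_{s+1}-f_s]
\]
shows that \emph{a nonnegative function with memory $\mu$ is a sum of nonnegative functions of single windows}. The same holds with $q$ in place of $\mu$.

The last $q$ stages of $W_s$ (all of them, if there are fewer) have distinct classes. A nonnegative function of these stages therefore lies in $\cK_s^\lin$. It also lies in $\cK_s^\sdp$, since its square root is in $H_s$. It follows that all feasible CDDRs of depth $q$ are accepted, and that the entries of $b_t$ lie in $V_1+\dots+V_t$. The other claim in (ii) is clear from \eqref{eq:sys}. Each entry of $x_t$ or $\sigma_t$ contributes $O(1)tS$ variables and linear constraints, which gives (i).

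\medskip{\bf 2. Averaging a policy.} Let $\epsilon=(\epsilon_\ell)_{\ell\in\bZ_L}$ be a random vector with
\[
-\frac1{\omega-1}\le\epsilon_\ell\le1,\qquad\bE\epsilon_\ell=\frac1\theta\qquad\text{for all }\ell .
\]
Take independent copies $\epsilon^1,\dots,\epsilon^q$, one for each class, and define
\begin{equation}\label{eq:K}
\vartheta_t=\epsilon^{c(t)}_{\ell(t)},\qquad K=\bE\prod_{t=1}^NT_t^{\vartheta_t}.
\end{equation}
The operator $K$ has three properties.
\begin{enumerate}
\item[(a)] It maps functions of $\xi_U$ to functions of $\xi_U$. On such functions the factors with $t\notin U$ act as the identity.
\item[(b)] It is a stochastic matrix, and $\bE_PKg=\bE_Pg$. Indeed, $T_t^\vartheta$ acts on the $t$-th argument by the matrix $\vartheta\one[a=b]+(1-\vartheta)P_t(b)$. Its rows sum to one, it is nonnegative for $-1/(\omega-1)\le\vartheta\le1$ by {\bf A.1}, and $E_tT_t^\vartheta=E_t$.
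\item[(c)] $KT^\theta b_t=b_t$. Indeed, the multipliers $\vartheta_\tau$ of $q$ consecutive stages are independent with mean $1/\theta$, and $T_\tau^\vartheta$ is affine in $\vartheta$. Hence $K=T^{1/\theta}$ on functions with memory $q$.
\end{enumerate}
In Step 3 we choose $\epsilon$ so that also
\begin{equation}\label{eq:key}
Kg\in\cK_s\quad\text{for every nonnegative function $g$ of $\xi_{W_s}$.}
\end{equation}
By linearity, $K$ then maps every function of $\xi_{W_s}$ into $V_s$.

Let $x$ be a CDDR of depth $\mu$ which is feasible at level $\theta$, and let $\tilde x=Kx$. The entries of $\tilde x_t$ lie in $V_1+\dots+V_t$. By (c), the slacks of $\tilde x$ are
\[
b_t-\sum_\tau A^{t\tau}\tilde x_\tau=K\Big[T^\theta b_t-\sum_\tau A^{t\tau}x_\tau\Big].
\]
The function in brackets is nonnegative and has memory $\mu$. By Step 1 and \eqref{eq:key}, $\tilde x$ is accepted. By (b) and Jensen's inequality, $F(\tilde x)\le K[F(x)]$ pointwise, and \eqref{eq:cost} follows. It remains to arrange \eqref{eq:key}.

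\medskip{\bf 3.A: Linear case.} Let $\epsilon$ be the indicator of an arc with a uniformly distributed starting point, so that $\bE\epsilon_\ell=r/L$. Given the $q$ arcs $C$, the product in \eqref{eq:K} averages $g$ over the stages outside $U_s(C)$. The result is a nonnegative function of $\xi_{U_s(C)}$, which proves \eqref{eq:key}.

\medskip{\bf 3.B: Semidefinite case.} For $z\in\{\omega-1,-1\}^L$ let $Z=\sum_\ell z_\ell$, and let $e_j$ be the $j$-th elementary symmetric polynomial in $z$, with $e_{-1}=e_{L+1}=0$. Since $z_\ell^2=(\omega-2)z_\ell+\omega-1$, we have the Krawtchouk recurrence
\begin{equation}\label{eq:rec}
Ze_j=(j+1)e_{j+1}+(\omega-2)je_j+(\omega-1)(L-j+1)e_{j-1}.
\end{equation}
Let $\pi$ be the law under which the $z_\ell$ are independent and equal to $\omega-1$ with probability $1/\omega$. They then have mean $0$ and variance $\omega-1$. The functions $\psi_j=[\binom Lj(\omega-1)^j]^{-1/2}e_j$ are therefore orthonormal, and \eqref{eq:rec} gives $\bE_\pi[Z\psi_i\psi_j]=[J_r]_{ij}$ for $i,j\le r$.

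Let $v$ be a unit eigenvector of $J_r$ for its largest eigenvalue, and let $p=\sum_{j\le r}v_j\psi_j$. We draw $z$ from the probability distribution $p^2\pi$ and put $\epsilon=z/(\omega-1)$. By symmetry,
\[
\bE\epsilon_\ell=\frac{\bE_\pi[Zp^2]}{(\omega-1)L}=\frac1{\theta_\sdp}.
\]

To prove \eqref{eq:key}, fix $\xi$ and consider the following experiment. Draw $z^1,\dots,z^q$ independently from $\pi$. For $t\in W_s$ put $y_t=z^{c(t)}_{\ell(t)}$ and draw $\eta_t$, independently over $t$, from row $\xi_t$ of the matrix of $T_t^{y_t/(\omega-1)}$. Then
\begin{equation}\label{eq:sos}
(Kg)(\xi)=\bE\Big[g(\eta)\prod_{c=1}^qp(z^c)^2\Big].
\end{equation}
The $y_t$, $t\in W_s$, are distinct entries of the array $(z^c_\ell)$. So the pairs $(y_t,\eta_t)$ are independent of each other and of the remaining entries. Since $y_t$ has mean zero, their laws are determined by
\[
\Prob\{\eta_t=b\}=P_t(b),\qquad\Prob\{y_t=\omega-1,\ \eta_t=b\}=\one[\xi_t=b]/\omega .
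\]
We may thus generate each pair in the opposite order. Draw $\eta_t\sim P_t$ and an independent uniform $u_t\in[0,1]$. Set $y_t=\omega-1$ if $\xi_t=\eta_t$ and $u_t\le1/(\omega P_t(\eta_t))$, and set $y_t=-1$ otherwise.

The joint law of $\eta$, $u$ and the remaining entries does not depend on $\xi$. Once these are fixed, each $y_t$ is a function of $\xi_t$ alone. Since $p$ has degree at most $r$, the product $\prod_cp(z^c)$ is then an element of $H_s$, and only finitely many such elements occur. As $g\ge0$, formula \eqref{eq:sos} expresses $Kg$ as a nonnegative combination of their squares. \qed

\subsection{Choosing the order}
A $\theta$-tight system is also $\theta'$-tight for $\theta'\ge\theta$: first apply to the policy the stochastic, $P$-preserving operator $T^{\theta/\theta'}$. We may therefore prescribe $\theta$ and choose $r$ accordingly.

\begin{corollary}\label{cor}
Let $q=1$, $\omega=d$, $\theta\ge1$ and $\alpha=d/(\theta(\theta+d))$. There are $\theta$-tight systems with the properties listed in Theorem \ref{th:main} which are
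\begin{enumerate}
\item[(i)] linear, with $S\le\mu d^{\lceil\mu/\theta\rceil}$;
\item[(ii)] semidefinite, with $S\le(\theta+d)^{4\lceil6\alpha\mu\rceil}$;
\item[(iii)] semidefinite, with $S\le(1+(d-1)\mu)^2$, provided that $\theta\ge\sqrt{(d-1)\mu}$.
\end{enumerate}
\end{corollary}
{\bf Proof.} Here $L=\mu$. For (i) take $r=\lceil\mu/\theta\rceil$. The largest eigenvalue of a nonnegative symmetric matrix is at least its largest entry, so $r=1$ gives (iii).

For (ii) let $r=\lceil6\alpha\mu\rceil$. If $r\ge\mu$, the linear system of order $\mu$ is $1$-tight and already satisfies the bound. Otherwise, the last diagonal entry of \eqref{eq:J} and the off-diagonal entry with $j=\lceil r/2\rceil$ give
\[
\lambda_{\max}(J_r)\ge\max\big\{(d-2)r,\ \tfrac12\sqrt{(d-1)r\mu}\big\}.
\]
Consequently,
\[
\frac1{\theta_\sdp}\ge\max\Big\{\frac r{2\mu},\ \frac12\sqrt{\frac r{d\mu}}\Big\},
\]
where for $d=2$ both terms come from the off-diagonal entry. If $\theta\le2d$, then $\alpha\ge1/(3\theta)$ and the first term is at least $1/\theta$. If $\theta\ge2d$, then $\alpha\ge2d/(3\theta^2)$ and the second term is at least $1/\theta$. Finally,
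$M\le(\mathrm e\mu d/r)^r\le(\mathrm e\,\theta(\theta+d)/6)^r\le(\theta+d)^{2r}$. \qed

\begin{example}
For $d=2$, $\mu=100$ and $\theta=10$, the factor $d^\mu>10^{30}$ is replaced by $102\,400$ in the linear system and by $10\,201$ in the semidefinite one, for every horizon.
\end{example}
Every policy is a CDDR of depth $N$. With $\mu=N$, Corollary \ref{cor} therefore compares our systems with \emph{all} policies. In particular, a semidefinite system of polynomial size is $\sqrt{(d-1)N}$-tight for the unrestricted multistage problem.

\section{Reduced systems under polytopic uncertainty}\label{sec:poly}
\subsection{The problem}
A function of vectors $\zeta_1,\dots,\zeta_t$ is \emph{poly-affine with memory $\mu$} \cite{GJN} if it equals $\sum_{s\le t}g_s(\zeta_{W_s})$, where each $g_s$ is affine in each of its vector arguments. Such functions are defined on the whole space. A \emph{poly-affine rule of depth $\mu$} is a policy made up of them. We now assume:
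\begin{enumerate}
\item[{\bf B.1.}] $\zeta_t$ ranges over the polytope $\Delta_t=\mathrm{Conv}\{\chi_{ta}:a\in D_t\}$, which is full-dimensional in its ambient space. The sets $D_t$ and distributions $P_t$ are as in {\bf A.1}, and $\bar\chi_t=\sum_aP_t(a)\chi_{ta}$.
\item[{\bf B.2.}] The slacks \eqref{eq:slack}, with $\zeta$ in place of $\xi$, must be nonnegative on $\Delta^N=\prod_t\Delta_t$.
\item[{\bf B.3.}] Every $b_t$ is poly-affine with memory $q\le\mu$.
\end{enumerate}
The inflated uncertainty set is $\Delta^N(\theta)=\prod_t[\bar\chi_t+\theta(\Delta_t-\bar\chi_t)]$.

\subsection{Processing the problem}
For a function $g(\zeta)$ let $\hat g(\xi)=g(\chi_{1\xi_1},\dots,\chi_{N\xi_N})$. If $g$ is affine in $\zeta_t$, then applying $T_t^\vartheta$ to $\hat g$ amounts to the substitution
\begin{equation}\label{eq:subst}
\zeta_t\mapsto\bar\chi_t+\vartheta(\zeta_t-\bar\chi_t)
\end{equation}
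in $g$. A function $g(\zeta_{W_s})$ which is affine in each argument has an expansion $g=\sum_{U\subset W_s}g_U$, where $g_U$ is a multilinear form in the vectors $\zeta_t-\bar\chi_t$, $t\in U$. Let $V_s^+$ be the space of such $g$ with $g_U=0$ for all $U\notin\cU_s$.

\begin{proposition}\label{pr:poly}
We have $\dim V_s^+\le S$. A function $g(\zeta_{W_s})$ which is affine in each argument lies in $V_s^+$ if and only if $\hat g\in V_s$.
\end{proposition}
{\bf Proof.} Since $\dim\Delta_t\le d_t-1$, we have $\dim V_s^+\le\sum_{U\in\cU_s}\prod_{t\in U}(d_t-1)=\dim V_s$. Clearly $g\in V_s^+$ implies $\hat g\in V_s$.

Conversely, the operator $\prod_{t\in U}(I-E_t)\prod_{t\in W_s\setminus U}E_t$ sends $\hat g$ to $\hat g_U$. If $U\notin\cU_s$, it annihilates $V_s$, because no member of $\cU_s$ contains $U$. Thus $\hat g\in V_s$ gives $\hat g_U=0$. The vectors $\chi_{ta}-\bar\chi_t$, $a\in D_t$, span the ambient space of $\Delta_t$, so $g_U=0$. \qed

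Let $\cS^+$ be the system which takes the entries of $x_t$ from $V_1^++\dots+V_t^+$ and requires the entries of $\hat\sigma_t$ to lie in $\cK_1+\dots+\cK_t$.

\begin{theorem}\label{th:poly}
Under {\bf B.1--3}, the system $\cS^+$ has the size stated in Theorem \ref{th:main}(i). It accepts only feasible poly-affine rules of depth $\mu$, and it accepts all feasible ones of depth $q$. For every poly-affine rule $x$ of depth $\mu$ which is feasible on $\Delta^N(\theta)$, it accepts a rule $\tilde x$ with
\[
\tilde x(\bar\chi)=x(\bar\chi),\qquad\max_{\Delta^N}F(\tilde x)\le\max_{\Delta^N(\theta)}F(x)\quad\text{for all convex }F .
\]
\end{theorem}
The first relation says that the two rules have the same expected linear cost under any independent disturbances with means $\bar\chi_t$.

\medskip\noindent{\bf Proof.} If $g$ is affine in each argument, then each of its values on $\Delta^N$ is a convex combination of values of $\hat g$. As in \cite{GJN}, feasibility and maxima of convex costs can thus be checked on $D^N$. The claims on size and acceptance now follow from Proposition \ref{pr:poly} and Theorem \ref{th:main}.

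Given $x$, put $y(\zeta)=x(\bar\chi+\theta(\zeta-\bar\chi))$. By \eqref{eq:subst}, $\hat y$ is a CDDR of depth $\mu$ which is feasible at level $\theta$ for the right-hand sides $\hat b_t$. With the multipliers of \eqref{eq:K}, define
\[
\tilde x(\zeta)=\bE\,y\big((\bar\chi_t+\vartheta_t(\zeta_t-\bar\chi_t))_{t\le N}\big).
\]
This is a poly-affine rule of depth $\mu$ with $\tilde x(\bar\chi)=x(\bar\chi)$, and its restriction to $D^N$ is $K\hat y$. By \eqref{eq:key} and Proposition \ref{pr:poly}, its window terms lie in the spaces $V_s^+$. Step 2 in the proof of Theorem \ref{th:main} gives the condition on the slacks and the cost inequality. \qed

\begin{example}
Let $\Delta_t=[-1,1]^\nu$ and let the $b_t$ be affine. The factor in \cite{GJN} is $2^{\nu\mu}$. Treat each coordinate as a separate stage, with decisions and constraints only at every $\nu$-th one. A poly-affine rule of depth $\mu$ then has depth $\nu\mu$. Theorem \ref{th:poly} with $d=2$, $q=r=1$ and horizon $\nu N$ gives $\theta=\sqrt{\nu\mu}$ and $S=(1+\nu\mu)^2$. The resulting rules are affine in each scalar coordinate.
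\end{example}

\section{Lower bounds on the size}\label{sec:low}
\subsection{Problem description}
In this section $N=\mu$, $q=1$, $d_t=d$ and $P$ is uniform. Longer horizons contain this case, by adding idle stages.

\begin{definition}
A {\rm scheme} is a convex cone $\cK$ of nonnegative functions on $D^\mu$, chosen independently of the data $m_t,n_t,A^{t\tau},b_t$. It accepts a policy, of any form, if all entries of the slacks lie in $\cK$. It is {\rm weakly $\theta$-tight} if, for all data, every linear cost $F$ and every policy $x$ feasible at level $\theta$, it accepts some $\tilde x$ with $\bE_PF(\tilde x)\le\bE_PF(x)$. It is {\rm linear of size $S$} if $\cK=\{Bw:Gw\ge0\}$ for linear maps $B$ and $G$ on a finite-dimensional space, where $G$ has $S$ rows.
\end{definition}
Auxiliary variables and equations are not counted in the size. The systems of Corollary \ref{cor} give weakly $\theta$-tight schemes with $\cK=\cK_\mu$, since here $\cK_s\subset\cK_\mu$ for all $s$.

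More generally, take rules from any fixed linear space $V$ which contains the functions with memory $1$, such as a space of polynomial or lifted rules. However feasibility is certified, the slacks lie in the cone of nonnegative elements of $V$. A lower bound on $\dim\cK$ thus bounds the number of parameters of every such family.

\begin{theorem}\label{th:low}
Let $\cK$ be weakly $\theta$-tight, and let $\alpha=d/(\theta(\theta+d))$.
\begin{enumerate}
\item[(i)] If $\cK$ is linear of size $S$, then $S\ge d^{\mu/\theta}$.
\item[(ii)] In all cases, $\dim\cK\ge(\theta+d)^{\alpha\mu/200-2}$.
\end{enumerate}
\end{theorem}

Both parts use one test problem. At stage $t$ it has a decision $x_{t,\eta^t}$ for each $\eta^t\in\{1,\dots,d\}^t$. With $x_{0,\emptyset}=1$, the constraints are
\begin{equation}\label{eq:test}
x_{t,\eta^t}\ge0,\qquad\sum_ax_{t,(\eta^{t-1},a)}=x_{t-1,\eta^{t-1}},\qquad
\sum_{\eta^{t-1}}x_{t,(\eta^{t-1},a)}=\frac1d+\frac1\theta\Big(\one[\xi_t=a]-\frac1d\Big).
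\end{equation}
Equations are read as pairs of inequalities. At level $\theta$ the last right-hand side becomes $\one[\xi_t=a]$. So the policy $x^*_{t,\eta^t}=\one[\eta^t=\xi^t]$ is feasible at level $\theta$, and $\cK$ accepts some policy $x$ for \eqref{eq:test}.

Put $Q(\xi,\eta)=x_{\mu,\eta}(\xi)$. This is a stochastic matrix. Its columns are slacks, so they belong to $\cK$. Let $\xi$ be uniform and draw $\eta$ from $Q(\xi,\cdot)$. The law of $\eta^t$ given $\xi$ is $x_t(\xi^t)$, and hence
\begin{equation}\label{eq:pair}
\xi_t\text{ is independent of }(\xi^{t-1},\eta^{t-1}),\qquad d\,\Prob\{\eta_t=\xi_t\}-1=\frac{d-1}\theta .
\end{equation}

\subsection{Linear schemes}
Below $I(\cdot\,;\cdot)$ denotes mutual information in natural units, and $\beta=\ln d/(d-1)$. Note that $1/d<\beta<1$.

\begin{proposition}\label{pr:info}
Let $X,Y\in\{1,\dots,d\}$ be conditionally independent given a finitely valued random variable $\Lambda$, and let $X$ be uniform. Then
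\[
I(\Lambda;X,Y)\ge\beta\,\big(d\,\Prob\{X=Y\}-1\big).
\]
\end{proposition}
Equality holds when $X=Y=\Lambda$, so the constant cannot be improved.

\medskip\noindent{\bf Proof.} We first show that for every probability vector $p\in\bR^d$ and every index $b$,
\begin{equation}\label{eq:scalar}
\sum_ap_a\ln\big(d(1-\beta)p_a+d\beta p_b\big)\ge\beta(dp_b-1),
\end{equation}
with the convention $0\ln0=0$. Write $dp_b=1+s$ with $-1\le s\le d-1$, and let $\gamma=(d\beta-1)/(d-1)\in(0,1)$. For fixed $p_b$, the terms with $a\ne b$ are values of one convex function at the points $p_a$. Their sum is smallest when these $p_a$ are equal. It thus suffices to prove that
\[
\varphi(s):=(1+s)\ln(1+s)+(d-1-s)\ln(1+\gamma s)-d\beta s\ge0 .
\]
Direct computation gives $\varphi(0)=\varphi'(0)=\varphi(d-1)=0$ and
\[
(1+s)(1+\gamma s)^2\varphi''(s)=1-2\gamma-(d-1)\gamma^2-d\gamma^2s .
\]
The right-hand side is strictly decreasing in $s$. It is positive at $s=0$, since otherwise $\varphi$ would be strictly concave on $[0,d-1]$ and $\varphi(d-1)$ would be negative. So there is $s_*\in(0,d-1]$ such that $\varphi$ is convex on $[-1,s_*]$ and concave on $[s_*,d-1]$. On the first interval $\varphi$ lies above its tangent at $0$, which is zero. On the second it is nonnegative because it is so at both ends. This proves \eqref{eq:scalar}.

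Now let $p^j$ be the law of $X$ given $\Lambda=j$, and put $\Gamma(j,a,b)=d(1-\beta)p^j_a+d\beta p^j_b$. Since $\bE p^\Lambda_a=1/d$ for every $a$, the mean of $\Gamma$ under the product of the laws of $\Lambda$ and $(X,Y)$ is $1$. The variational inequality for relative entropy gives $I(\Lambda;X,Y)\ge\bE\ln\Gamma(\Lambda,X,Y)$. Given $\Lambda$ and $Y$, the law of $X$ is $p^\Lambda$. So \eqref{eq:scalar} yields
\[
\bE\ln\Gamma(\Lambda,X,Y)\ge\beta\big(d\,\bE p^\Lambda_Y-1\big)=\beta\big(d\,\Prob\{X=Y\}-1\big).
\]
\qed

\noindent{\bf Proof of Theorem \ref{th:low}(i).} For each $\xi$, the linear form $w\mapsto(Bw)(\xi)$ is nonnegative on $\{Gw\ge0\}$. By Farkas' lemma it equals $\sum_{j\le S}f_j(\xi)[Gw]_j$ with $f_j(\xi)\ge0$. Applying this to the columns of $Q$ gives
\[
Q(\xi,\eta)=\sum_{j=1}^Sf_j(\xi)g_j(\eta),\qquad f_j,g_j\ge0 .
\]
Extend $(\xi,\eta)$ by a variable $\Lambda\in\{1,\dots,S\}$, using the joint law $d^{-\mu}f_j(\xi)g_j(\eta)$. Given $\Lambda$, the trajectories $\xi$ and $\eta$ are independent. Hence $\xi_t$ and $\eta_t$ are independent given $(\Lambda,\xi^{t-1},\eta^{t-1})$. By \eqref{eq:pair}, $\xi_t$ is uniform given $(\xi^{t-1},\eta^{t-1})$. Proposition \ref{pr:info} therefore applies conditionally on each value of $(\xi^{t-1},\eta^{t-1})$. Averaging, and using the chain rule and \eqref{eq:pair}, we obtain
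\[
\ln S\ge I(\Lambda;\xi,\eta)=\sum_{t=1}^\mu I(\Lambda;\xi_t,\eta_t\mid\xi^{t-1},\eta^{t-1})\ge\mu\beta\,\frac{d-1}\theta=\frac\mu\theta\ln d .
\]
\qed

\subsection{Arbitrary schemes}
{\bf Proof of Theorem \ref{th:low}(ii).} Let $R=\dim\cK$. Every matrix $Q$ arising from an accepted policy has rank at most $R$; in particular $R\ge1$.

\medskip{\bf 1. Making $\eta$ uniform.} The law of $\eta$ is the vector $\bE_Px_\mu$. As $x$ runs over the accepted policies, these vectors form a convex set. The uniform law $\bE_Px^*_\mu$ lies in its closure, since otherwise a strictly separating linear cost would contradict weak tightness. Passing to a convergent subsequence of the corresponding matrices, we get a \emph{doubly} stochastic $Q$ of rank at most $R$ which satisfies the second relation in \eqref{eq:pair}. Its spectral norm is $1$, so its nuclear norm is at most $R$. From now on $(\xi,\eta)$ has the law $d^{-\mu}Q$.

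\medskip{\bf 2. A trace bound.} Put $z_t=d\,\one[\xi_t=\eta_t]-1\in\{d-1,-1\}$ and $Z=\sum_tz_t$. The operator
\[
\Pi_k=\sum_{|U|=k}\ \prod_{t\in U}(I-E_t)\prod_{t\notin U}E_t
\]
is an orthogonal projector, and its $(\xi,\eta)$ entry is $d^{-\mu}e_k(z)$. Therefore
\begin{equation}\label{eq:trace}
\bE e_k(z)=\mathrm{Tr}(Q\Pi_k)\le R .
\end{equation}

{\bf 3. Estimating the trace.} Let $k$ be the largest even integer not exceeding $\alpha\mu/200$. If $k=0$ the claim is trivial, so let $k\ge2$. Put $a=(d-1)\mu/(4\theta)$, so that $\bE Z=4a$ by \eqref{eq:pair}. The recurrence \eqref{eq:rec}, with $\omega=d$ and $L=\mu$, shows that $k!\,e_k(z)=h(Z)$, where $h$ is the monic characteristic polynomial of $J_{k-1}(d,\mu)$.

The roots of $h$ are real, and their moduli are at most the largest row sum of this matrix. Since $\alpha\le\min\{1/\theta,\,2(d-1)/\theta^2\}$, that sum is at most
\[
(d-2)k+2\sqrt{(d-1)k\mu}\le\frac a{50}+\frac{4a}5\le a .
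\]
As $k$ is even, $h(y)\ge0$ for $y\le-a$. Also $h(y)\ge-(2a)^k$ for $|y|\le a$, and $h(y)\ge(y-a)^k$ for $y\ge a$. Thus $h(y)\ge(y-a)_+^k-(2a)^k$ for all $y$, and this minorant is convex. By \eqref{eq:trace} and Jensen's inequality,
\[
R\ge\frac{(3^k-2^k)a^k}{k!}\ge\Big(\frac ak\Big)^k .
\]
Finally, $a/k\ge50(\theta+d)(d-1)/d\ge\theta+d$ and $k>\alpha\mu/200-2$. \qed

\subsection{Discussion}
Corollary \ref{cor} and Theorem \ref{th:low} identify the factor which replaces $d^\mu$ at tightness $\theta$. For linear schemes it lies between $d^{\mu/\theta}$ and $\mu d^{1+\mu/\theta}$. For general schemes it is $(\theta+d)^{\Theta(\alpha\mu)}$ as soon as $\alpha\mu$ exceeds an absolute constant, and semidefinite constraints attain it. The two factors have logarithms of the same order when $\theta\le d$, while the semidefinite one is far smaller when $\theta\gg d$.

The savings require $\theta>1$. For schemes this is forced by Theorem \ref{th:low}(i). A standard encoding indicates that it is forced for all algorithms, even on small problems. Split the $v$ variables of a $k$-CNF formula into $N=\mu\ge2$ groups, one per stage, so that $d=2^{\lceil v/\mu\rceil}$. For each clause and each satisfying assignment of its $k$ variables, introduce a last-stage decision $y\ge0$ with $y\ge u-k+1$, where $u$ is the number of these variables that agree with the assignment. Require the sum of all decisions to be at most the number of clauses minus one. The right-hand sides have memory $1$, and a feasible CDDR of depth $\mu$ exists exactly when the formula is unsatisfiable. Deciding this in time $d^{(1-\varepsilon)\mu}\mathrm{poly}(m+n)$, for some fixed $\mu$ and $\varepsilon>0$, would refute the Strong Exponential Time Hypothesis \cite{IP}.

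Two limitations should be noted. First, the comparison \eqref{eq:cost} covers costs which depend on the disturbances only through the decisions. Second, Theorem \ref{th:low} concerns bounds which, like that of \cite{GJN}, hold for all $m$ and $n$, and the test problem \eqref{eq:test} has about $d^\mu$ decisions. For $\theta>1$ it does not rule out better tradeoffs on problems of moderate size, or with cones adapted to the data. We leave these questions open.

\end{document}
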